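# Dispersed costs can replace an integer recourse matrix: sharp error bounds for convex approximations of mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage mixed-integer recourse models with random costs and a random right-hand side. Known error bounds for their shifted LP-relaxation require an integer recourse matrix, depend on its determinants, and do not involve the dispersion of the costs. We show that this dispersion can take the place of integrality. If the cost densities are bounded by $\phi$ and the density of the right-hand side has total variation $\tau$, then the error is $O((1+\phi)\tau)$ for real, and even random, recourse matrices. The constant depends only on the dimensions, the size of the entries, and the integrality gap. A second bound, of order $\tau+\sqrt{\phi\tau}$, is polynomial in the dimensions. Conversely, for rational matrices with two rows and bounded entries, the best convex approximation has a worst-case error of order $\min\{1,\phi\tau\}$. For deterministic costs and irrational matrices there is no general rate of convergence at all.

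## 1. Introduction

In a two-stage mixed-integer recourse (MIR) model, some of the decisions taken after the uncertainty is resolved are discrete. The expected cost is then usually non-convex. One remedy is to optimize a convex function instead and to prove that it is uniformly close to the true objective.

Error bounds of this kind are available for simple integer recourse [6, 14], totally unimodular recourse [11], and general MIR models [10, 13]. They are small when the right-hand side is widely dispersed. Kryeziu [7] recently obtained bounds for arbitrary approximations, with a defect term that must be evaluated for the model at hand. The work closest to ours is by van Beesten and Romeijnders [12]. They allow a random cost vector $q$ and find that only $\mathbb E\|q\|_1$ enters their bound, so the dispersion of $q$ plays no role. Their constant, however, belongs to one fixed integer recourse matrix. We ask whether the dispersion of $q$ remains irrelevant if the bound may not depend on the arithmetic of this matrix.

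Formally, the model is $\min_{x\in X}\{c^\top x+Q(x)\}$, where

$$Q(x):=\mathbb E[v(h-Tx)],\qquad v(s):=\inf\{q^\top y : Wy=s,\ y\in Y\}.$$

Here $Y:=\mathbb Z_+^{n_2}\times\mathbb R_+^{n-n_2}$, and $W$ is a real $m\times n$ matrix with columns $w_j$. All of $q,T,W,h$ may be random. We write $v_{\rm LP}$ for the LP-relaxation of $v$.

Our contribution has two parts. First, we prove explicit error bounds in which the dispersion of $q$ replaces every arithmetic assumption on $W$ (Theorem 1). To our knowledge, these are the first bounds for general MIR models that vanish with the total variation and cover irrational or continuously distributed recourse matrices. Second, we show that the dependence on the two dispersions is optimal among *all* convex approximations (Theorem 2), and that no rate survives if both integrality and cost dispersion are dropped (Theorem 3).

**Assumption 1.**

- (a) Almost surely, $|W_{ij}|\le\omega$ for a constant $\omega$, $WY=\mathbb R^m$, and $W^\top\lambda\le q$ has a solution. Moreover, $\mathbb E|v_{\rm LP}(h-Tx)|<\infty$ for all $x$.
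- (b) Almost surely, $v-v_{\rm LP}\le G$ on $\mathbb R^m$. Here $G=G(q,W)\ge0$ is Borel and non-decreasing in each $q_j$, and $\bar G:=\mathbb E[G]<\infty$.
- (c) The vector $h$ has a density $f$ and is independent of $(q,T,W)$.
- (d) Each $q_j$ has a conditional density $g_j(\cdot\mid q_{-j},T,W)$.

Part (a) asks for complete and sufficiently expensive recourse. In part (b) a constant $G$ is allowed, and Lemma 1 supplies other choices. Part (d) is our substitute for integrality of $W$.

Section 2 defines the approximation and explains the difficulty. Section 3 analyzes the approximation error of the value function. Section 4 contains the upper and lower bounds, and Section 5 concludes.

## 2. Problem definition

### 2.1. Convex approximation

A *basis* is a set $B$ of $m$ indices for which $W_B$ is invertible. Let $y^B(s)$ be the corresponding basic solution of $Wy=s$, and put

$$\lambda_B:=W_B^{-\top}q_B,\qquad \Lambda_B:=\{s:y^B(s)\ge0\}.$$

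Let $K^q$ be the set of bases whose reduced costs $q-W^\top\lambda_B$ are non-negative. The cones $\Lambda_B$, $B\in K^q$, cover $\mathbb R^m$, and $v_{\rm LP}(s)=\lambda_B^\top s$ on $\Lambda_B$.

The *Gomory relaxation* $v_B$ [5] is obtained from $v$ by dropping the constraints $y_j\ge0$, $j\in B$. We can write

$$v_B(s)=\lambda_B^\top s+\psi_B(s),\qquad \psi_B(s):=\inf_y\, q^\top\big(y-y^B(s)\big),\tag{1}$$

where $y$ ranges over the feasible set of the relaxation. For $j\in B$, adding $w_j$ to $s$ translates both this set and $y^B(s)$ by $e_j$. Hence $\psi_B$ has the periods $w_j$, $j\in B$. For $B\in K^q$ we have $v_{\rm LP}\le v_B\le v$ on $\Lambda_B$, so periodicity gives

$$0\le\psi_B\le G\quad\text{on }\mathbb R^m.\tag{2}$$

All these optimal values are countable infima of LP values, and thus Borel in $s$ and the data.

**Definition 1** (cf. [10, 12]). Let $\Gamma_B:=\int_{[0,1]^m}\psi_B(W_Bu)\,du$. The *shifted LP-relaxation* is

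$$\hat v(s):=\max_{B\in K^q}\{\lambda_B^\top s+\Gamma_B\},\qquad \hat Q(x):=\mathbb E[\hat v(h-Tx)].$$

The function $\hat Q$ is convex. Both $v$ and $\hat v$ lie between $v_{\rm LP}$ and $v_{\rm LP}+G$, so $|v-\hat v|\le G$.

Call $q$ *non-degenerate* if no basis has a zero non-basic reduced cost. In that case the LP optimum is unique for every $s$. The cones $\Lambda_B$, $B\in K^q$, then have disjoint interiors, and their vectors $\lambda_B$ are distinct. By Assumption 1(d), $q$ is almost surely non-degenerate. We fix a Borel set of probability one on which the data are non-degenerate and satisfy the almost sure conditions in (a) and (b). Data in this set are called *regular*.

### 2.2. Error bounds

As in the literature, we measure the dispersion of $h$ by

$$\mathrm{TV}(f):=\sum_{i=1}^m\mathbb E\big[|\Delta|f_i(\cdot\mid h_{-i})\big]=\sum_{i=1}^m\int|\Delta|f(\cdot,s_{-i})\,ds_{-i},$$

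where $|\Delta|$ denotes total variation on $\mathbb R$. For a fixed integer matrix $W$, Theorem 2 of [12] gives

$$\|Q-\hat Q\|_\infty\le C_W\,\mathbb E\|q\|_1\,\mathrm{TV}(f).\tag{3}$$

The constant $C_W$ is a sum over bases that involves their determinants.

The proof of (3) uses that $v=v_B$ beyond a fixed depth inside $\Lambda_B$. For real matrices no such depth need exist. For example, take $m=1$, integer columns $1$ and $\sqrt2$ of cost zero, and continuous columns $\pm1$ of cost one. Then $v>0$ almost everywhere, whereas $v_{\{1\}}=0$ because $\mathbb Z+\sqrt2\,\mathbb Z_+$ is dense.

We will show that dispersed costs make such behavior unlikely. Their dispersion is measured by

$$\Phi:=\sum_{j=1}^n\Phi_j,\qquad \Phi_j:=\mathbb E\Big[\operatorname*{ess\,sup}_{t}\ G\big((t,q_{-j}),W\big)^2\,g_j(t\mid q_{-j},T,W)\Big].$$

If $G$ is constant and all $g_j\le\phi$, then $\Phi\le nG^2\phi$.

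## 3. Properties of the value function approximation error

In this section $T$ and $W$ are fixed. We first bound the integrality gap. We then average the error over the right-hand side, and finally over the costs.

### 3.1. Integrality gap

**Lemma 1.** *Suppose that $WY=\mathbb R^m$ and that $W^\top\lambda\le q$ has a solution.*

*(i) There is a constant $\gamma$, independent of $q$, such that $v-v_{\rm LP}\le\gamma\sum_j\max\{q_j,0\}$.*

*(ii) Let $W=(A,I,-I)$, where the last $2m$ variables are continuous with costs $\pi^+$ and $\pi^-$. Then $v-v_{\rm LP}\le\frac12m\omega\sum_i(\pi_i^++\pi_i^-)$.*

*Proof.* (i) Let $C$ be the cone generated by the continuous columns. Its countably many translates by non-negative integer combinations of the other columns cover $\mathbb R^m$. Hence $C$ has an interior point $c_0$. Covering $s-c_0$ shows that each $s$ is interior to a translate. Finitely many translates therefore cover the compact set $W[0,1]^n$. By Carathéodory's theorem, there is a constant $\beta$ such that each point of this set equals $Wy$ for some $y\in Y$ with $\|y\|_\infty\le\beta$.

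Rounding down an LP optimum and adding such a $y$ gives $v-v_{\rm LP}\le(\beta+1)\|q\|_1$. Completeness also gives a vector $z\ge\mathbf 1$ with $Wz=0$. Since $q^\top z\ge0$, we have $\|q\|_1\le(1+\|z\|_\infty)\sum_j\max\{q_j,0\}$.

(ii) Take $B\in K^q$ with $s\in\Lambda_B$, and round the integer variables of $y^B(s)$ to the nearest integers. This changes $Wy$ by a vector $z$ with $\|z\|_\infty\le m\omega/2$, and it changes the cost by $\lambda_B^\top z$. Cancel $z$ using the last $2m$ columns. Since $-\pi^-\le\lambda_B\le\pi^+$, the total increase in cost is at most $\sum_i(\pi_i^++\pi_i^-)|z_i|$. ∎

### 3.2. Averaging over the right-hand side

For the rest of Section 3, let $f$ be a $C^1$ density with $\int\|\nabla f\|_1\le\tau<\infty$. On almost every line in a given direction, $f$ and its derivative are integrable, so $f$ tends to zero at both ends. In this subsection the data are fixed and regular.

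**Lemma 2.** *Let $A_B$, $B\in K^q$, be closed convex sets that overlap only in null sets and satisfy $A_B+\Lambda_B\subseteq A_B$. Then*

$$\sum_{B\in K^q}\Big|\int_{A_B}(\psi_B-\Gamma_B)f\Big|\le\tfrac14m\omega G\tau.$$

*Proof.* Put $F:=f\mathbf 1_{A_B}$ and let $j\in B$. A line parallel to $w_j$ meets $A_B$ in the empty set, a half-line, or the whole line. On almost every such half-line, the jump of $F$ at the endpoint is at most the variation of $f$ along the half-line. A translation by $u$ changes a function of one variable by at most $|u|$ times its variation in $L^1$. Integrating over the lines gives

$$\|F(\cdot+uw_j)-F\|_1\le2|u|\,\omega\int_{A_B}\|\nabla f\|_1.$$

Let $U$ be uniform on $[-\frac12,\frac12]^m$. Then $\mathbb E\,\psi_B(s-W_BU)=\Gamma_B$ for all $s$, and hence

$$\int(\psi_B-\Gamma_B)F=\mathbb E\int\big(\psi_B(s)-\tfrac G2\big)\big(F(s)-F(s+W_BU)\big)\,ds.$$

By (2) and $\mathbb E|U_j|=\frac14$, the absolute value is at most $\frac14m\omega G\int_{A_B}\|\nabla f\|_1$. Summing over $B$ completes the proof. ∎

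Each basis is charged only for the variation of $f$ on its own set, so the number of bases does not appear. The remaining error comes from the set on which the Gomory relaxation fails,

$$\mathcal N:=\bigcup_{B\in K^q}\{s\in\operatorname{int}\Lambda_B: v(s)>v_B(s)\}.$$

**Lemma 3.** *We have*

$$-\tfrac14m\omega G\tau\le\int(v-\hat v)f\le\tfrac14m\omega G\tau+G\int_{\mathcal N}f.$$

*Proof.* On $\operatorname{int}\Lambda_B$ we have $v-\hat v\le G\mathbf 1_{\mathcal N}+\psi_B-\Gamma_B$. Lemma 2 with $A_B=\Lambda_B$ gives the upper bound.

For the lower bound, let $A_B$ be the polyhedron on which $B$ attains the maximum in Definition 1. These polyhedra cover $\mathbb R^m$ and overlap in null sets. As observed in [12], $\lambda_B^\top w_j=q_j\ge\lambda_{B'}^\top w_j$ for $j\in B$ and $B'\in K^q$. Thus $A_B+\Lambda_B\subseteq A_B$. On $A_B$ we have $v-\hat v\ge v_B-\hat v=\psi_B-\Gamma_B$, and Lemma 2 applies again. ∎

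We split $\mathcal N$ according to the size of the basic variables. For $a>0$, let

$$\mathcal S_a:=\bigcup_{B\in K^q}\Big\{s\in\Lambda_B:\min_{j\in B}y_j^B(s)\le a\Big\}.$$

The next proof translates each cone into itself. This device is familiar from probabilistic analyses of the simplex method [1, 4].

**Lemma 4.** *We have $\int_{\mathcal S_a}f\le am\omega\tau$.*

*Proof.* Put $b:=a\sum_{j\in B}w_j$. Up to a null set, the part of $\mathcal S_a$ belonging to $B$ is $\Lambda_B\setminus(b+\Lambda_B)$. Its mass is

$$\int_{\Lambda_B}\big(f(s)-f(s+b)\big)\,ds\le\int_0^1\!\int_{ub+\Lambda_B}|b^\top\nabla f(s)|\,ds\,du\le am\omega\int_{\Lambda_B}\|\nabla f\|_1.$$

Now sum over $B\in K^q$. ∎

### 3.3. Averaging over the costs

We now let $q$ be random and estimate the mass of $\mathcal N\setminus\mathcal S_a$ in two ways. Both estimates fix all cost coefficients but one and use the following inequality.

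**Lemma 5.** *Let $G:\mathbb R\to\mathbb R_+$ be non-decreasing and let $g$ be a density. Let $\kappa\ge0$ be measurable, with $\int_t^\infty\kappa\le G(t)$ whenever $\kappa(t)>0$. Then $\int\kappa Gg\le\operatorname{ess\,sup}G^2g$.*

*Proof.* Let $A:=\{\kappa G>0\}$. For $t\in A$, monotonicity gives $\int_{A\cap[t,\infty)}\kappa/G\le1$. Letting $t$ tend to $\inf A$ within $A$ yields $\int_A\kappa/G\le1$. The claim follows because $\kappa Gg=(\kappa/G)\,G^2g$ on $A$. ∎

The first estimate confines one cost coefficient to a short interval. This is the idea behind the isolation lemma [8] and its versions in smoothed analysis [2, 9].

**Lemma 6.** *For every $a>0$, we have $\mathbb E\big[G\int_{\mathcal N\setminus\mathcal S_a}f\big]\le\Phi/a$.*

*Proof.* Fix $s$ and define

$$\ell_j(r):=\inf\Big\{\sum_{k\ne j}q_ky_k: Wy=s,\ y\ge0,\ y_j=r\Big\}.$$

This function is convex and does not depend on $q_j$.

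Suppose that the data are regular and that $s\in\mathcal N\setminus\mathcal S_a$, with basis $B$. Then the Gomory relaxation has a feasible point $y$ with $q^\top y<v(s)\le v_{\rm LP}(s)+G$. Some basic coordinate of $y$ must be negative. Move from $y^B(s)$ towards $y$ until the first basic coordinate, say $j$, reaches zero. The resulting point is LP-feasible and costs at most $v_{\rm LP}(s)+G$.

The convex function $\ell_j(r)+q_jr$ has its minimum $v_{\rm LP}(s)$ at $r=y_j^B(s)>a$. We have just shown that its value at $0$ exceeds this minimum by at most $G$. Consequently, $\ell_j(0)$ and $\ell_j(a)$ are finite, and

$$0\le\ell_j(0)-\ell_j(a)-aq_j\le G.\tag{4}$$

For each $j$, let $E_j$ be the event that (4) holds with finite terms. Fix $q_{-j}$ and regard $\kappa:=a\mathbf 1_{E_j}$ as a function of $t=q_j$. If $\kappa(t)>0$, then (4) shows that $\kappa$ vanishes beyond $t+G(t)/a$. Lemma 5 therefore gives $\mathbb E[G\mathbf 1_{E_j}]\le\Phi_j/a$. Sum over $j$ and integrate against $f(s)\,ds$. ∎

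The second estimate uses that the cost derivatives of $\psi_B$ determine how far the Gomory relaxation lowers the basic variables. Since $\psi_B$ is concave in $q$ and satisfies (2), these derivatives are small on average.

**Lemma 7.** *We have $\mathbb E\big[G\int_{\mathcal N\setminus\mathcal S_1}f\big]\le\frac12\binom{n-1}{m-1}\omega\Phi\tau$.*

*Proof.* By (1), $\psi_B(s)$ is concave in $q$. It is finite and non-negative whenever $B\in K^q$. For regular data, $B\in K^q$ and $j\in B$, put

$$\kappa_{Bj}(s):=\max\{0,-\partial_j\psi_B(s)\},$$

where $\partial_j$ is the right derivative with respect to $q_j$. This derivative is finite by non-degeneracy. In all other cases put $\kappa_{Bj}:=0$. The function $\kappa_{Bj}$ has period $w_j$.

Fix $s$ and $q_{-j}$, and suppose that $\kappa_{Bj}(s)>0$ at $q_j=t$. By concavity, $\psi_B(s)$ decreases to the right of $t$. It starts at a value of at most $G(t)$ and remains non-negative as long as $B\in K^q$. Hence $\int_t^\infty\kappa_{Bj}(s)\,dq_j\le G(t)$, and Lemma 5 gives

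$$\mathbb E[G\,\kappa_{Bj}(s)]\le\Phi_j\qquad\text{for every }s.\tag{5}$$

Next, let the data be regular, let $B\in K^q$, and let $y^k$ be a minimizing sequence in (1). Displaying the cost vector as a superscript, we have for small $\eta>0$

$$\psi_B^{q+\eta e_j}(s)\le q^\top\big(y^k-y^B(s)\big)+\eta\big(y_j^k-y_j^B(s)\big).$$

Letting $k\to\infty$ and then $\eta\downarrow0$ gives $\liminf_k y_j^k\ge y_j^B(s)-\kappa_{Bj}(s)$. If the right-hand side is positive for all $j\in B$, then eventually $y^k\in Y$, so $v(s)=v_B(s)$. Therefore $\mathcal N\setminus\mathcal S_1$ is covered by the sets

$$\mathcal N_{Bj}:=\{s:1<y_j^B(s)\le\kappa_{Bj}(s)\},\qquad j\in B.$$

Write $s=z+rw_j$, with $z$ in the span of the other basic columns, so that $r=y_j^B(s)$. Normalize $dz$ so that $ds=dz\,dr$. The function $M(z):=\sup_rf(z+rw_j)$ does not depend on $q$, and

$$\int M(z)\,dz\le\tfrac12\int|w_j^\top\nabla f|\le\tfrac12\omega\tau.$$

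Let $u\in[0,1)$. By periodicity, at most $\kappa_{Bj}(z+uw_j)$ integers $k$ satisfy $z+(u+k)w_j\in\mathcal N_{Bj}$. Thus

$$\int_{\mathcal N_{Bj}}f\le\int M(z)\int_0^1\kappa_{Bj}(z+uw_j)\,du\,dz.$$

By (5), $\mathbb E[G\int_{\mathcal N_{Bj}}f]\le\frac12\omega\tau\Phi_j$. Finally, each $j$ lies in at most $\binom{n-1}{m-1}$ bases. ∎

## 4. Parametric error bounds

### 4.1. Upper bounds

We now allow $T$ and $W$ to be random and obtain our first main result.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\mathrm{TV}(f)\le\tau<\infty$. Then*

$$\|Q-\hat Q\|_\infty\le\Big(\tfrac54m\bar G+\tfrac12\tbinom{n-1}{m-1}\Phi\Big)\,\omega\tau\tag{6}$$

*and*

$$\|Q-\hat Q\|_\infty\le\tfrac14m\omega\bar G\tau+2\sqrt{m\omega\bar G\,\Phi\,\tau}.\tag{7}$$

*Proof.* By independence,

$$Q(x)-\hat Q(x)=\mathbb E\int(v-\hat v)(s)\,f(s+Tx)\,ds.$$

Replacing $f$ by a mollification $f_\varepsilon$ changes the right-hand side by at most $\bar G\|f-f_\varepsilon\|_1$, which tends to zero. Moreover, $\int\|\nabla f_\varepsilon\|_1\le\mathrm{TV}(f)$. We may therefore assume that $f$ is as in Section 3.2.

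Condition on $(T,W)$ and apply Section 3 to the density $f(\cdot+Tx)$. The resulting bounds are linear in the conditional versions of $\bar G$ and $\Phi$, so we can average them over $(T,W)$. Lemmas 3, 4 and 7 with $a=1$ give (6). Lemmas 3, 4 and 6 give

$$|Q(x)-\hat Q(x)|\le\tfrac14m\omega\bar G\tau+am\omega\bar G\tau+\Phi/a.$$

Taking the infimum over $a>0$ gives (7). ∎

Apart from the dimensions, $W$ enters only through $\omega$ and $G$. For the penalty models of Lemma 1(ii), all constants can be read off from the data. Bound (6) keeps the linear rate of (3), while (7) avoids the number of bases. If $G>0$ is constant and all $g_j\le\phi$, then (7) yields

$$\|Q-\hat Q\|_\infty\le G\Big(\tfrac14m\omega\tau+2\sqrt{mn\,\omega G\,\phi\tau}\Big).$$

In this case the proof also shows that the Gomory relaxation at the optimal LP basis is exact with probability at least $1-2\sqrt{mn\,\omega G\,\phi\tau}$.

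For comparison, the same lemmas show which arithmetic quantity $\Phi$ replaces.

**Remark 1.** Let $W$ be a fixed integer matrix with $\Delta:=\max_B|\det W_B|$, and drop Assumption 1(d). Then

$$\|Q-\hat Q\|_\infty\le\big(\tfrac14+(n-m)\Delta\big)\,m\omega\bar G\tau,$$

which is an explicit version of (3) without a sum over bases.

To see this, first note that Lemmas 3 and 4 extend to degenerate $q$. For the cones, use the bases $K^{q'}\subseteq K^q$ of a nearby non-degenerate $q'\ge q$. For the polyhedra in Lemma 3, keep one basis per distinct affine function.

Next we use the proximity argument of [3]. If $y$ is feasible for the Gomory relaxation, then $y-y^B(s)=\sum_k\alpha_kc_k$ with at most $n-m$ terms and $\alpha_k\ge0$. The $c_k$ are integer circuits of $W$, sign-compatible with $y-y^B(s)$, with $\|c_k\|_\infty\le\Delta$. Their non-basic entries are non-negative, so $q^\top c_k\ge0$. Hence $y-\sum_k\lfloor\alpha_k\rfloor c_k$ costs no more than $y$. It lies in $Y$ if all basic entries of $y^B(s)$ exceed $(n-m)\Delta$. Thus $\mathcal N\subseteq\mathcal S_{(n-m)\Delta}$, and the bound follows.

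### 4.2. Lower bounds

We now show that no other convex approximation removes the dependence on the cost dispersion. Let

$$d(Q):=\inf\{\|Q-\tilde Q\|_\infty:\tilde Q\text{ convex}\}.$$

For $\theta\in[1,2]$, consider the model with $T=-I$ and

$$W_\theta=\begin{pmatrix}1&\theta&0&0&\frac12&1&0&-1&0\\0&0&1&\theta&\frac12&0&1&0&-1\end{pmatrix},\qquad q^0=(0,0,0,0,0,1,1,1,1),$$

in which the first five variables are integer. For $A_1,A_2\subseteq\mathbb R$, put

$$\delta(s;A_1,A_2):=\min\Big\{\sum_{k=1}^2\operatorname{dist}(s_k,A_k),\ \sum_{k=1}^2\operatorname{dist}(s_k-\tfrac12,A_k)\Big\}.$$

The value function for $q^0$ is $v^0(s)=\delta(s;S,S)$, where $S:=\mathbb Z_++\theta\mathbb Z_+$.

If $\theta=1+1/L$ with $L$ large, then $S$ resembles $\mathbb Z+[0,t]$ near the point $Lt$. This leads us to the local mean

$$\mu(t):=\int_{[0,1]^2}\delta\big(u;\,\mathbb Z+[0,t_1],\,\mathbb Z+[0,t_2]\big)\,du,\qquad t\in[0,1]^2.$$

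The construction works because $\mu$ is not convex. Let $t^0:=(\frac12,\frac12)$ and $t^\pm:=t^0\pm(\frac16,-\frac16)$.

**Lemma 8.** *We have $\mu(t^0)-\mu(t^\pm)=\frac1{324}$ and $|\mu(t)-\mu(t')|\le\frac12\|t-t'\|_1$.*

*Proof.* For uniform $u$, the variables $X_k:=2\operatorname{dist}(u_k,\mathbb Z+t_k/2)$ are independent and uniform on $[0,1]$. In terms of them,

$$\mu(t)=\tfrac12\,\mathbb E\min\Big\{\sum_k(X_k-t_k)^+,\ \sum_k(1-X_k-t_k)^+\Big\}.$$

This gives the Lipschitz bound.

The variables $Z_k:=(X_k-t_k)^+-(1-X_k-t_k)^+$ are independent and symmetric, so $\mathbb E|Z_1+Z_2|=\mathbb E\max_k|Z_k|$. Using $2\min\{a,b\}=a+b-|a-b|$, we get

$$4\mu(t)=(1-t_1)^2+(1-t_2)^2-\mathbb E\max_k|Z_k|.$$

For $X_k\ge\frac12$ we have $Z_k=\min\{(X_k-t_k)^+,2X_k-1\}$. Hence, for $z\ge0$,

$$\mathbb P(|Z_k|\le z)=\min\big\{1,\max\{z,\ 2z+2t_k-1\}\big\}.$$

At $t^0$ the expected maximum is $\int_0^{1/2}(1-4z^2)\,dz=\frac13$. At $t^\pm$ it is

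$$\int_0^{1/3}\big(1-z(2z+\tfrac13)\big)\,dz+\int_{1/3}^{2/3}\big(\tfrac43-2z\big)\,dz=\tfrac{65}{162}.$$

Thus $\mu(t^0)=\frac{27}{648}$ and $\mu(t^\pm)=\frac{25}{648}$. ∎

To transfer this to $Q$, define

$$D_L(Q):=Q(Lt^0)-\tfrac12Q(Lt^+)-\tfrac12Q(Lt^-).$$

Since $D_L$ is non-positive on convex functions, $d(Q)\ge\frac12D_L(Q)$.

Let $f_L$ be the density of $L\zeta+U$, where $\zeta$ and $U$ are independent and uniform on $[-10^{-3},10^{-3}]^2$ and $[0,1]^2$, respectively. It is a product of two unimodal densities bounded by $500/L$, so $\mathrm{TV}(f_L)\le2000/L$.

**Lemma 9.** *Let $p/r\in[1,2)$ be in lowest terms with $r$ odd, and let $\theta=\frac pr\big(1+\frac1{rL}\big)$. If $q=q^0$ and $f=f_L$, then $D_L(Q)>\frac1{500r}$ for all sufficiently large $L$.*

*Proof.* Let $t\in[\frac14,\frac34]$ and $A:=\frac1r(\mathbb Z+[0,t])$. We claim that, for large $L$,

$$|\operatorname{dist}(z,S)-\operatorname{dist}(z,A)|\le\frac{p+3}{rL}\qquad\text{whenever }|z-Lt|\le1.\tag{8}$$

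Both sets contain $\mathbb Z_+$, so their points nearest to $z$ lie in $J:=[Lt-2,Lt+2]$. A point of $S$ has the form

$$a+b\theta=\Big(a+\frac{bp}r\Big)+\frac1{rL}\cdot\frac{bp}r,\qquad a,b\in\mathbb Z_+.$$

If it lies in $J$, then $bp/r\le Lt+2$, so it is within $2/(rL)$ of $A$.

Conversely, let $(k+t')/r\in J$ with $k\in\mathbb Z$ and $0\le t'\le t$. Then $k/r\ge Lt-3$. The numbers $bp/r$ with $b\in\mathbb Z_+$ and $bp\equiv k\pmod r$ form a progression with step $p$ that starts in $[0,p)$. Choose one in $[0,Lt-3]$ within $p+3$ of $Lt'$. Then $a:=(k-bp)/r\in\mathbb Z_+$, and $a+b\theta$ is within $(p+3)/(rL)$ of $(k+t')/r$. This proves (8).

Now let $t\in[\frac14,\frac34]^2$. The vector $r(Lt+U)$ is uniform modulo $\mathbb Z^2$, and $r/2\equiv\frac12\pmod1$. So (8) gives

$$\mathbb E\,v^0(Lt+U)=\mu(t)/r+O(1/L),$$

uniformly in $t$. By Lemma 8, averaging over $\zeta$ changes each of $\mu(t^0)$ and $\mu(t^\pm)$ by at most $\frac12\mathbb E\|\zeta\|_1=\frac1{2000}$. Therefore $rD_L(Q)\ge\frac1{324}-\frac1{1000}-O(1/L)$, which eventually exceeds $\frac1{500}$. ∎

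Let $\mathcal M(\phi,\tau)$ be the class of models with the following properties:

- $T=-I$ and $W=W_\theta$ for a rational $\theta\in[1,2]$;
- the costs $q_j\in[0,2]$ are independent, with densities bounded by $\phi$;
- $h$ is integrable and independent of $q$, with $\mathrm{TV}(f)\le\tau$.

Our second main result determines the worst-case error over this class.

**Theorem 2.** *There are absolute constants $c,C,\phi_0>0$ such that, for all $\phi\ge\phi_0$ and $\tau>0$,*

$$c\min\{1,\phi\tau\}\le\sup_{\mathcal M(\phi,\tau)}d(Q)\le\sup_{\mathcal M(\phi,\tau)}\|Q-\hat Q\|_\infty\le C\min\{1,\phi\tau\}.$$

*Proof.* By Lemma 1(ii) we can take $G=16$, so $\Phi\le9\cdot16^2\phi$. The upper bound follows from (6) and $|v-\hat v|\le16$.

For the lower bound, take $\phi_0$ large, $L:=\lfloor\phi/3000\rfloor$ and $\theta:=1+1/L$. Let $q_j$ be uniform on $[q_j^0,q_j^0+1/\phi]$.

Let $s\in[0,L]^2$, and let $y$ be optimal for $q^0$. Its continuous entries sum to $v^0(s)\le1$. Its integer entries sum to at most $2L+1$, since each of their columns has coordinate sum at least one. Hence

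$$0\le v(s)-v^0(s)\le(2L+2)/\phi\le10^{-3}.$$

Under $f_L$, the points $h+Lt^0$ and $h+Lt^\pm$ lie in $[0,L]^2$. Lemma 9 with $p=r=1$ thus gives $D_L(Q)\ge10^{-3}$ for $f=f_L$.

To reach any given $\tau$, let $u_R$ be the uniform density on $[0,R]^2$, and take

$$f:=\beta f_L+(1-\beta)u_R,\qquad\beta:=\min\{1,\tau L/4000\}.$$

Then $\mathrm{TV}(f)\le\tau/2+4/R\le\tau$ for large $R$. Put $e:=L(t^+-t^0)$. Since $v$ is $2$-Lipschitz in the $\ell_1$-norm, its increments over $e$ are bounded by $2\|e\|_1$. The contribution of $u_R$ to $D_L(Q)$ is therefore at most $\|e\|_1\|u_R-u_R(\cdot-e)\|_1$ in absolute value, and this tends to zero as $R\to\infty$. For large $R$ we obtain $D_L(Q)\ge\beta/2000$. Hence $d(Q)\ge\beta/4000\ge c\min\{1,\phi\tau\}$. ∎

Over this class the two dispersions play the same role: only the product $\phi\tau$ determines the order of the worst-case error. This is consistent with (3), because the extremal matrices have denominators of order $\phi$, and $C_W$ grows with them.

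Finally, we show that even a single matrix can defeat any prescribed rate when the costs are deterministic.

**Theorem 3.** *Let $\rho:(0,\infty)\to(0,\infty)$ satisfy $\rho(\tau)\to0$ as $\tau\to0$. Then there are $\theta\in(1,2)$ and densities $f^k$ with $\mathrm{TV}(f^k)\to0$ such that the recourse functions $Q^k$ for $W_\theta$, $q^0$ and $f^k$ satisfy*

$$d(Q^k)\big/\rho\big(\mathrm{TV}(f^k)\big)\to\infty.$$

*Proof.* Let $Q_{\theta,L}$ be the recourse function for $W_\theta$, $q^0$ and $f_L$. Define

$$O_k:=\big\{\theta\in(1,2):D_L(Q_{\theta,L})>2k\,\rho(\mathrm{TV}(f_L))\text{ for some }L\ge k\big\}.$$

For bounded $z$, only finitely many pairs $(a,b)$ matter in $\operatorname{dist}(z,S)$. So $D_L(Q_{\theta,L})$ is continuous in $\theta$, and $O_k$ is open.

By Lemma 9, $O_k$ contains $\frac pr(1+\frac1{rL})$ for every reduced fraction $p/r\in(1,2)$ with $r$ odd and all sufficiently large $L$. Thus $O_k$ is dense. By Baire's theorem, some $\theta$ lies in every $O_k$. The corresponding densities $f_L$ form the required sequence. ∎

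If $\rho(\tau)\ge\tau$, this $\theta$ is irrational, since otherwise (3) would apply after scaling the constraints. So the integrality assumption in [12] cannot simply be removed. By Theorem 1, however, adding arbitrarily small independent uniform noise to the costs, keeping them non-negative, restores the linear rate for the same matrix.

## 5. Conclusion

We have shown that the dispersion of the second-stage costs controls how strongly the arithmetic of the recourse matrix can affect convex approximations of MIR models. With dispersed costs, the shifted LP-relaxation has explicit error bounds for real and random matrices. The worst-case order $\min\{1,\phi\tau\}$ is attained already with two constraints, and no convex approximation improves on it.

Two questions remain open. Our lower bound does not address the dimensions, and we do not know whether the linear rate in (6) holds with a polynomial constant. It would also be useful to know how many cost coefficients must be random for the dependence on determinants to disappear.

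## References

[1] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. *Proceedings of FOCS* (2025).

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35 (2006), 855–881.

[3] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34 (1986), 251–264.

[4] D. Dadush and N. Hähnle. On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry* 56 (2016), 882–909.

[5] R. E. Gomory. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications* 2 (1969), 451–558.

[6] W. K. Klein Haneveld, L. Stougie, and M. H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Mathematical Programming* 108 (2006), 435–473.

[7] A. Kryeziu. Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245 (2026).

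[8] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7 (1987), 105–113.

[9] H. Röglin and B. Vöcking. Smoothed analysis of integer programming. *Mathematical Programming* 110 (2007), 21–56.

[10] W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld. A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM Journal on Optimization* 26 (2016), 426–447.

[11] W. Romeijnders, M. H. van der Vlerk, and W. K. Klein Haneveld. Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Mathematical Programming* 157 (2016), 3–46.

[12] E. R. van Beesten and W. Romeijnders. Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector. *Operations Research Letters* 50 (2022), 541–547. arXiv:2206.01605.

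[13] N. van der Laan and W. Romeijnders. A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Mathematical Programming* 190 (2021), 761–794.

[14] N. van der Laan, W. Romeijnders, and M. H. van der Vlerk. Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. *Computational Management Science* 15 (2018), 325–349.
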